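# The Path-TSP: Faster Algorithms for Two Solvable Cases

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Path-TSP asks for a shortest path that leads from a city $s$ to a city $t$ and meets each of $n$ cities once. Çela, Deineko and Woeginger solved it in $O(|t-s|n^5)$ time on symmetric Demidenko matrices and in $O(n^3)$ time on symmetric Van der Veen matrices. We lower these bounds to $O(|t-s|n^2)$ and $O(n^2)$, respectively. If one end of the path is the first or the last city, the bound for Demidenko matrices drops from $O(n^5)$ to $O(n^2)$. Both quadratic bounds are worst-case optimal for deterministic algorithms. For Demidenko matrices we replace dynamic programming by a reduction to weighted matching problems, each of which we solve in quadratic time.

**Keywords:** *combinatorial optimization, Path-TSP, Demidenko matrix, Van der Veen matrix, weighted matching, divide and conquer.*

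## 1 Introduction

An instance of the Path-TSP consists of a symmetric matrix of distances between the cities $1,\dots,n$ and of two cities $s<t$. The task is to find a shortest Hamiltonian path from $s$ to $t$. The problem is NP-hard, so one looks for conditions on the matrix that make it tractable.

For closed tours many such conditions are known. For instance, Demidenko matrices admit an $O(n^2)$ algorithm, see [7]. Paths have turned out to be more difficult. Garcia, Jodrá and Tejel [6] treated points in convex position in linear time. Çela, Deineko and Woeginger [1, 2] gave a dynamic program for the much larger class of Demidenko matrices. It takes $O(n^5)$ time for $s=1$ and $O(|t-s|n^5)$ time in general. For Van der Veen matrices, [1] states the bounds $O(n^2)$ for $s=1$ and $O(n^3)$ in general. We know of no later improvement of these bounds.

**Our contribution.** We use the matrix classes of [1] and assume, as is done there, that the defining inequalities hold in the given numbering of the cities.

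- On Demidenko matrices we solve the Path-TSP in $O(n^2)$ time if $s=1$ or $t=n$, and in $O(|t-s|n^2)$ time in general (Theorems 1 and 2). This saves a factor of $n^3$ in both cases.
- On Van der Veen matrices we solve it in $O(n^2)$ time for all $s$ and $t$ (Theorem 3).
- On Demidenko matrices a deterministic algorithm must read $\Omega(n^2)$ entries for every pair $(s,t)\ne(1,n)$. On Van der Veen matrices the same holds whenever $\max\{s,n-t\}=\Omega(n)$ (Theorem 4).

The result for Demidenko matrices rests on two observations. First, the known shape of optimal paths can be relaxed to a condition on each single city, under which subtours can be removed at no cost. What remains is a matching problem. Second, this matching problem can be split recursively so that a constant number of searches of Edmonds' algorithm suffices to combine the parts.

The exchange arguments in Lemmas 2.1, 3.2 and 4.1(i) come from [1, 2], and we include their short proofs. Splitting a vertex into several matching nodes goes back to Tutte [8], and subtour patching is classical [7]. The idea of capping the dual variables of matching subproblems, so that few searches are needed to merge them, is due to Varadarajan [9], who used it for points in the plane.

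## 2 Definitions and Notations

We write $[a,b]$ for $\{a,a+1,\dots,b\}$. Arithmetic operations and comparisons take unit time. Diagonal entries of the distance matrix play no role.

**Definition 1** *An* $(s,t)$-TSP-path *is a path from $s$ to $t$ that contains every city once. An arc $(u,v)$ is* increasing *if $u<v$ and* decreasing *otherwise. Its* interval *consists of $u$, $v$ and the cities between them. An inner city of a path is a* peak (valley) *if it is larger (smaller) than both its neighbours. A path without valleys is* pyramidal. *The* span *of a set of edges $\{u,v\}$ is the sum of the values $|u-v|$. An optimal $(s,t)$-TSP-path is* reduced *if no other optimal one has smaller span.*

**Definition 2** *Let $C=(c_{ij})$ be symmetric. It is a* Demidenko matrix *if*
$$c_{ij}+c_{kl}\le c_{ik}+c_{jl}\qquad\text{for all } i<j<k<l, \tag{1}$$
*a* Van der Veen matrix *if*
$$c_{ij}+c_{kl}\le c_{il}+c_{jk}\qquad\text{for all } i<j<k<l, \tag{2}$$
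*and an* anti-Robinson matrix *if*
$$c_{jk}\le c_{il}\qquad\text{for all } i\le j<k\le l. \tag{3}$$

Note that (3) implies (1).

**Lemma 2.1** *Let $e$ and $f$ be two arcs of a reduced path that have the same direction and whose intervals share at least two cities. Then their ends are four distinct cities $i<j<k<l$, and $c_{ij}+c_{kl}>c(e)+c(f)$.*

*Proof.* Both tails are smaller than both heads, or both are larger. Replace $e$ and $f$ by an edge between the tails and an edge between the heads, and reverse the subpath in between. The new edges are $\{i,j\}$ and $\{k,l\}$. The result is an $(s,t)$-TSP-path of smaller span, so it must be longer. ∎

We also need matchings that may leave nodes exposed at a price.

**Definition 3** *Consider a graph with real edge costs $w(xy)$ and real node penalties $\pi(x)$. The* cost *of a matching $M$ is the cost of its edges plus the penalties of its exposed nodes. We call $M$* supported *if it is given together with node potentials $\varphi(x)$ and a laminar family of blossoms $B$ of $M$, with their defining odd cycles and with weights $\zeta_B\ge0$, such that*

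(S1) *$\varphi(x)+\varphi(y)-\sum_{B\ni x,y}\zeta_B\le w(xy)$ for every edge $xy$, with equality on $M$ and on the cycles defining the blossoms;*

(S2) *$\varphi(x)\le\pi(x)$ for every node $x$.*

**Proposition 2.2** (Edmonds [4]; for the running time see Gabow [5]) *From a supported matching with $k$ exposed nodes in a graph with $N$ nodes, a supported matching of minimum cost can be computed in $O((k+1)N^2)$ time.*

To translate this into the usual language, take the edge weights $\pi(x)+\pi(y)-w(xy)$ and the node duals $\pi(x)-\varphi(x)\ge0$. Then (S1) and (S2) are the invariants of the primal-dual algorithm for maximum weight matching, and $M$ is optimal once all exposed nodes have dual zero. A search rooted at an exposed node with positive dual takes $O(N^2)$ time. It either augments $M$ or leaves exposed, in place of the root, an outer node whose dual has reached zero. So at most $k$ searches are needed.

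## 3 The Path-TSP on Demidenko distance matrices

We first normalize the matrix. This step is a variant of the connection between Demidenko and anti-Robinson matrices used in [3].

**Lemma 3.1** *For a Demidenko matrix $C$ one can find in $O(n^2)$ time numbers $r_1,\dots,r_n$ such that $(c_{ij}-r_i-r_j)$ is an anti-Robinson matrix.*

*Proof.* For $i<j$ and $l>j+1$, condition (1) gives $c_{j+1,l}-c_{jl}\le c_{i,j+1}-c_{ij}$. So for every $j<n$ we can find in $O(n)$ time a number $\delta_j$ with
$$c_{j+1,l}-c_{jl}\le\delta_j\quad(l>j+1),\qquad \delta_j\le c_{i,j+1}-c_{ij}\quad(i<j).$$
Put $r_1=0$, $r_{j+1}=r_j+\delta_j$ and $c'_{ij}=c_{ij}-r_i-r_j$. The two inequalities become $c'_{j+1,l}\le c'_{jl}$ and $c'_{ij}\le c'_{i,j+1}$, and these imply (3). ∎

The transformation changes the lengths of all $(s,t)$-TSP-paths by the same amount. For the rest of this section we therefore assume that $C$ satisfies (3).

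**Definition 4** *Let $p\in[s,t-1]$. The sets $[1,p]$ and $[p+1,n]$ are the two* halves, *and their* centres *are $s$ and $t$, respectively. Let $v\notin\{s,t\}$ lie in the half with centre $z$. An edge $\{v,u\}$ is* inward at $v$ *if $u-v$ and $z-v$ have the same sign. An $(s,t)$-TSP-path is* $p$-regular *if it visits all of $[1,p]$ before $[p+1,n]$ and has an inward edge at every city $v\notin\{s,t\}$.*

An inward edge may jump over the centre. The next lemma restates the structural results of [1, 2] in the form that we need.

**Lemma 3.2** *A reduced path is $p$-regular for some $p\in[s,t-1]$. If $s=1$, it is $1$-regular.*

*Proof.* Cut the path into maximal monotone subpaths, called runs. Let $I_1,\dots,I_m$ be the intervals between the end cities of these runs.

The intervals of two runs of the same direction are disjoint or nested. Otherwise, as such runs have no common city, the intervals are $[a,b]$ and $[a',b']$ with $a<a'<b<b'$. The first run then has an edge $\{i,k\}$ with $i<a'<k$, and the second has an edge $\{j,l\}$ with $j<k<l$. Since $i<a'\le j$, Lemma 2.1 contradicts (1).

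Of two consecutive intervals, one properly contains the other. The pattern $I_{h-1}\supset I_h\subset I_{h+1}$ is impossible, because $I_{h-1}$ and $I_{h+1}$ would extend $I_h$ on opposite sides. Hence, for some $g$,
$$I_1\subset\dots\subset I_g=[1,n]\supset\dots\supset I_m.$$
Put $I_0=\{s\}$ and $I_{m+1}=\{t\}$. Then $s\in I_h$ for $h<g$, and $t\in I_h$ for $h>g$. One of $I_{g-1},I_{g+1}$ contains $1$ but not $n$, and the other contains $n$ but not $1$. They are not nested, so they are disjoint. As $s<t$, we get $I_{g-1}=[1,p]$ and $I_{g+1}=[q,n]$ with $s\le p<q\le t$. Thus run $g$ is increasing, and the path visits $[1,p]$ first.

A peak or valley in $[1,p]$ is the maximum or minimum, respectively, of an interval containing $s$. The same holds for $[p+1,n]$ and $t$. So both edges at a peak or valley are inward, and every other inner city has one inward edge. Finally, if $s=1$, then $I_1\subset I_2$ is impossible, so $g=1$ and $p=1$. ∎

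**Reduction to matching.** Fix $p$. The graph $G_p$ has two nodes $v^-$ and $v^+$ for every city $v\notin\{s,t\}$, and single nodes $s^+$ and $t^+$. Nodes of distinct cities $u,v$ in the same half are adjacent, subject to one restriction: a node $v^-$ may be used only if $\{u,v\}$ is inward at $v$, and likewise for $u^-$. Nodes in different halves are always adjacent, and these edges are called *links*. An edge between nodes of $u$ and $v$ costs $c_{uv}$.

**Lemma 3.3**

(i) *Every $p$-regular path yields a perfect matching of $G_p$ with the same cost and exactly one link.*

(ii) *From a perfect matching of $G_p$ with exactly one link, an $(s,t)$-TSP-path of no greater cost can be computed in $O(n^2)$ time.*

*Proof.* For (i), assign an inward edge at $v$ to $v^-$ and the other edge to $v^+$.

For (ii), identify the nodes of each city. The matching becomes a path from $s$ to $t$ together with disjoint cycles, possibly of length two. The path uses the link, so each cycle lies within one half.

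Consider such a cycle. Let $z$ be the centre of its half and $z'$ the other centre. Both the smallest and the largest city of the cycle have an inward edge, so $z$ lies between them. Hence the cycle has an edge $\{a,b\}$ with $a<z<b$, while $z'\notin[a,b]$. The path joins $z$ to $z'$ and avoids $a$ and $b$. It therefore has an edge with one end strictly between $a$ and $b$ and the other end outside $[a,b]$.

These two edges have the form $\{i,k\}$ and $\{j,l\}$ with $i<j<k<l$. Replacing them by $\{i,j\}$ and $\{k,l\}$ merges the cycle into the path, and by (1) the cost does not increase. The other cycles are untouched, so we can repeat this step. Each step takes $O(n)$ time. ∎

**Windows.** A general matching algorithm would need $O(n^3)$ time on $G_p$. To do better, we fix one half, with centre $z$, and decompose it as follows.

The *level* of a city $v\neq z$ of this half is the largest entry $c_{j,j+1}$ such that $j$ and $j+1$ lie between $z$ and $v$, inclusive. On each side of $z$, the levels do not decrease with the distance from $z$. A *threshold* is a real number that is not a level. For thresholds $\alpha<\beta$, the *window* $W(\alpha,\beta)$ is the set of cities whose level lies between $\alpha$ and $\beta$.

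For a city $v$ of level greater than $\alpha$, walk from $v$ towards $z$ through consecutive cities. Let $a_\alpha(v)$ be the first city met that equals $z$ or has level below $\alpha$. The *window problem* for $(\alpha,\beta)$ asks for a minimum cost matching in the subgraph of $G_p$ induced by the nodes of $W(\alpha,\beta)$, where both nodes of $v$ have the penalty
$$\pi_{\alpha\beta}(v)=\min\Big\{\frac\beta2,\ c_{v,a_\alpha(v)}-\frac\alpha2\Big\}. \tag{4}$$

The following lemma is the key to the algorithm.

**Lemma 3.4** *Every optimal solution of a window problem has at most eight exposed nodes.*

*Proof.* We first treat one particular optimal solution $M$. Choose it with the fewest exposed nodes and, subject to this, with the smallest span. By symmetry it suffices to show that $M$ has at most four exposed nodes to the right of $z$.

The cities of the window to the right of $z$, if there are any, form an interval $[a+1,b]$. For all of them $a_\alpha(v)=a$, and we have
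$$c_{a,a+1}>\alpha,\qquad c_{j,j+1}<\beta\quad(a\le j<b). \tag{5}$$
Write $\pi=\pi_{\alpha\beta}$. By (3), $\pi$ is nondecreasing on $[a+1,b]$.

In $M$, a city $v\in[a+1,b]$ has at most one edge to a larger city, since such an edge must use $v^+$. The edges of $M$ inside $[a+1,b]$ therefore form no cycle, and they partition $[a+1,b]$ into pyramidal paths, possibly single cities. We call these paths *pieces*. The edges of a piece leave two of its nodes unused, which we call its *ends*. Each end is exposed or matched to a node to the left of $z$. An exposed end is *high* if its penalty is $\beta/2$, and *low* otherwise. We use three facts.

- Every partition of $[a+1,b]$ into pyramidal paths is realized by a matching: assign the edge from $v$ to a larger city, if there is one, to $v^+$. All ends are adjacent to all nodes to the left of $z$.
- If the role of an end, that is, its exposure or its edge to the left, passes to a smaller city of $[a+1,b]$, then neither cost nor span increases.
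- The increasing path through a set of cities is a minimum spanning tree of that set, both for cost and for span. Indeed, by (3) every other edge is at least as expensive as each path edge between its ends, and $|i-j|$ also satisfies (3).

*Claim 1. At most one piece has a low end.*

Suppose that two pieces $Q$ and $Q'$ have low ends at the cities $x$ and $x'$, and let $\max Q'<\max Q$. Let $A$ be the subpath of $Q$ from $x$ to $\max Q$. Replace $A$ and $Q'$ by the increasing path through all their cities. This path ends at $\max Q$, so together with the rest of $Q$ it is pyramidal. Its smallest city takes over the role of the other end of $Q'$, and the two low ends disappear.

Since $A$, $Q'$ and the edge $\{x,x'\}$ form a tree, the cost of the pieces grows by at most $c_{xx'}$. By (3) and (5), the saved penalties amount to
$$c_{ax}+c_{ax'}-\alpha\ \ge\ c_{a,\max\{x,x'\}}\ \ge\ c_{xx'}.$$
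We obtain an optimal solution with fewer exposed nodes, a contradiction.

*Claim 2. A piece with a high end contains $b$.*

Suppose that $Q$ has a high end and $h=\max Q<b$. Replace $Q$ by the increasing path through its cities. Put the high end at $h$, where the penalty is also $\beta/2$, and the other end at $\min Q$. This increases neither the cost, nor the number of exposed nodes, nor the span, and we may take $h^+$ to be exposed. The city $h+1$ belongs to another piece. So the node $(h+1)^-$ is either exposed or matched to a node of a city $u<h$.

In the first case, add the edge $h^+(h+1)^-$. By (3), (4) and (5), the saved penalties are
$$\frac\beta2+\pi(h+1)=\min\Big\{\beta,\ c_{a,h+1}+\frac{\beta-\alpha}2\Big\}>c_{h,h+1},$$
so the cost drops. In the second case, replace the edge at $(h+1)^-$ by $h^+(h+1)^-$. The cost changes by
$$(c_{h,h+1}-c_{u,h+1})+(\pi(u)-\beta/2)\le0,$$
the number of exposed nodes stays the same, and the span drops. Both cases contradict the choice of $M$.

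By the two claims there are at most two low and two high ends to the right of $z$. Hence every window problem has *some* optimal solution with at most eight exposed nodes.

Now let $M$ be any optimal solution, and let it have $k$ exposed nodes. For small $\varepsilon>0$, the thresholds $\alpha+\varepsilon$ and $\beta-\varepsilon$ define the same window and lower every penalty by $\varepsilon/2$. Let $M'$ be optimal for these thresholds, with $k'\le8$ exposed nodes. In terms of the original costs,
$$\operatorname{cost}(M')-k'\varepsilon/2\ \le\ \operatorname{cost}(M)-k\varepsilon/2\ \le\ \operatorname{cost}(M')-k\varepsilon/2 .$$
Thus $k\le k'\le 8$. ∎

**Lemma 3.5** *For a window with $N\geq1$ cities, a supported optimal solution can be computed in $O(N^2)$ time.*

*Proof.* *A single level.* Suppose that all cities of $W(\alpha,\beta)$ have level $\kappa$. For a city $v$ of the window, let $v'$ be the next city in the direction away from $z$. Whenever $v'$ is in the window, match $v^+$ to $(v')^-$ and put $\varphi(v^+)=c_{vv'}-\kappa/2$. Give all other nodes the potential $\kappa/2$, and use no blossoms.

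All potentials are at most $\kappa/2$. Since $c_{v,a_\alpha(v)}\ge\kappa$ and $\alpha<\kappa<\beta$, condition (S2) holds. For (S1), an edge that jumps over $z$ costs at least $\kappa$. Any other edge joins cities $v$ and $u$ on one side of $z$. If $v$ is the one closer to $z$, the edge uses $v^+$, and its two potentials sum to at most $c_{vv'}\le c_{vu}$. Matched edges give equality. At most four nodes are exposed, so Proposition 2.2 solves the problem in $O(N^2)$ time.

*Merging two windows.* Let $\alpha<\gamma<\beta$ be thresholds, and suppose that supported optimal solutions for $(\alpha,\gamma)$ and $(\gamma,\beta)$ are known. We claim that their union, with all potentials and blossoms retained, is a supported matching for $(\alpha,\beta)$.

Let $v\in W(\alpha,\gamma)$ and $u\in W(\gamma,\beta)$. Clearly $\pi_{\alpha\gamma}(v)\le\pi_{\alpha\beta}(v)$. The city $a_\gamma(u)$ lies between $u$ and $a_\alpha(u)$, so (3) gives $\pi_{\gamma\beta}(u)\le\pi_{\alpha\beta}(u)$. This proves (S2). Condition (S1) has to be checked only for edges between the two windows. The city $a_\gamma(u)$ equals $v$ or lies between $u$ and $v$, whichever side of $z$ contains $v$. So the potentials of a node of $v$ and a node of $u$ sum to at most
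$$\pi_{\alpha\gamma}(v)+\pi_{\gamma\beta}(u)\ \le\ \frac\gamma2+c_{u,a_\gamma(u)}-\frac\gamma2\ \le\ c_{uv}.$$
This proves the claim. By Lemma 3.4 the union has at most $16$ exposed nodes, so Proposition 2.2 completes the merge in $O(N^2)$ time.

*Recursion.* Let $\kappa$ be the median of the levels of the $N$ cities. Split the window into three windows, containing the levels below $\kappa$, equal to $\kappa$, and above $\kappa$. The first and the third have at most $N/2$ cities each and are solved recursively, unless they are empty. The second has a single level. Two merges finish the computation. The running time satisfies $T(N)\le2T(\lfloor N/2\rfloor)+O(N^2)$, and hence $T(N)=O(N^2)$. ∎

**Lemma 3.6** *For given $p\in[s,t-1]$, a cheapest perfect matching of $G_p$ with exactly one link can be computed in $O(n^2)$ time.*

*Proof.* Such a matching exists by Lemma 3.3(i), because the path that visits $[1,s]$ in decreasing order, $[s+1,t-1]$ in increasing order and $[t,n]$ in decreasing order is $p$-regular.

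In each half, apply Lemma 3.5 to a window containing all cities other than the centre, if there are any. Add $s^+$ and $t^+$ as exposed nodes, with potentials so small that (S1) holds for their edges. Let $D=\max_{i\ne j}|c_{ij}|$. Increase the cost of every link by a number $K>nD$ so large that (S1) holds for all links. Give every node the same penalty $P$, larger than $K+nD$ and than all potentials. We now have a supported matching of $G_p$ with at most $18$ exposed nodes, and Proposition 2.2 yields an optimal one in $O(n^2)$ time.

A perfect matching with one link costs at most $K+nD$. Each half has an odd number of nodes, so any other perfect matching has at least three links and costs at least $3K-nD$. A matching that is not perfect costs at least $2P-nD$. Both bounds exceed $K+nD$, so the computed matching is the required one. ∎

As in [1], we distinguish three cases according to the end cities.

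**Case (a): $s=1$ and $t=n$.** The path $\langle1,2,\dots,n\rangle$ is known to be optimal [1, 2].

**Case (b): exactly one of $s=1$ and $t=n$ holds.** Reversing the numbering preserves (3), so we may assume $s=1$. By Lemmas 3.2 and 3.3(i), the matching that Lemma 3.6 finds for $p=1$ costs no more than an optimal path. Lemma 3.3(ii) turns it into an optimal path.

**Theorem 1** *If $s=1$ or $t=n$, the Path-TSP on an $n\times n$ Demidenko matrix can be solved in $O(n^2)$ time.*

**Case (c): $1<s<t<n$.** We apply Lemma 3.6 to each of the $t-s$ values of $p$ and keep the cheapest matching. Again Lemmas 3.2 and 3.3 show that it yields an optimal path.

**Theorem 2** *For arbitrary cities $s\ne t$, the Path-TSP on an $n\times n$ Demidenko matrix can be solved in $O(|t-s|n^2)$ time.*

## 4 The Path-TSP on Van der Veen distance matrices

Here a single sweep through the cities handles all choices of $s$ and $t$. An arc *crosses the cut* $j$ if its smaller end is at most $j$ and its larger end is at least $j+1$. Part (i) of the next lemma is the forbidden-pair property of [1]. Part (ii) shows that, at every cut, the sweep has to remember only one distant city.

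**Lemma 4.1** *A reduced path for a Van der Veen matrix has the following properties.*

(i) *If the intervals of two arcs of the same direction share at least two cities, then they have the form $[i,j+1]$ and $[j,l]$ with $i<j<j+1<l$.*

(ii) *Every cut $j$ is crossed by at most four arcs, and at most one of them has its smaller end in $[1,j-3]$.*

*Proof.* (i) Let $i<j<k<l$ be the ends of the two arcs. Lemma 2.1 and (2) exclude the intervals $[i,l]$ and $[j,k]$, so the intervals are $[i,k]$ and $[j,l]$. If there were a city $h$ with $j<h<k$, then (2) would give
$$c_{ij}+c_{hk}\le c_{ik}+c_{jh},\qquad c_{jh}+c_{kl}\le c_{jl}+c_{hk}.$$
The sum of these inequalities contradicts Lemma 2.1.

(ii) By (i), of any two arcs of the same direction that cross the cut $j$, exactly one has $j$ as its smaller end. So at most two arcs of each direction cross the cut.

Suppose that two crossing arcs have their smaller ends in $[1,j-3]$. Then they have opposite directions. Let $e$ be an arc at the city $j-1$, and let $f$ be the one of the two that has the direction of $e$. The intervals of $e$ and $f$ share $j-1$ and at least one more city. By (i) they share exactly two consecutive cities, one of which is an end of $f$. But none of $j-2$, $j-1$ and $j$ is an end of $f$, a contradiction. ∎

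**Theorem 3** *For arbitrary cities $s\neq t$, the Path-TSP on an $n\times n$ Van der Veen matrix can be solved in $O(n^2)$ time.*

*Proof.* Put $d(s)=d(t)=1$, and $d(v)=2$ for all other cities. The $(s,t)$-TSP-paths are exactly the forests on $[1,n]$ with degrees $d$.

Consider a forest on $[1,j]$ in which every city $v$ has degree at most $d(v)$, and attach $d(v)-\deg(v)$ *stubs* to $v$. The *state* of the forest lists the cities of all stubs and records which stubs lie in the same component. A state is *admissible* if it has at most four stubs, of which at most one lies in $[1,j-3]$. It is then described by at most one city of $[1,j-3]$ and one of constantly many patterns. So there are $O(n)$ admissible states for each $j$, and they can be addressed in constant time.

Starting from the empty forest, we pass from $j$ to $j+1$ by joining the city $j+1$ to at most $d(j+1)$ stubs from distinct components. There are $O(1)$ choices. The new state and the added length depend only on the old state and the choice. We discard states that are not admissible, and keep the cheapest way of reaching each of the others. This takes $O(n^2)$ time in total.

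Every sequence of choices that ends at $j=n$ without stubs builds an $(s,t)$-TSP-path. For the restriction of a reduced path to $[1,j]$, the stubs correspond to the arcs crossing the cut $j$. By Lemma 4.1(ii) all its states are admissible. Hence the cheapest sequence gives an optimal path. ∎

## 5 Lower bounds

The matrix is promised to belong to its class, so it is not obvious that an algorithm has to read much of it. In Case (a) it need not read anything.

**Theorem 4** *Fix $n$ and $s<t$ with $(s,t)\neq(1,n)$. A deterministic algorithm that solves the Path-TSP on all Demidenko matrices reads at least $\binom k2-(n-1)$ entries of some input, where*
$$k=\max\{s-1,\ t-s-1,\ n-t\}\ge (n-2)/3 .$$
*For Van der Veen matrices the same bound holds with $k=\max\{s-1,n-t\}$.*

*Proof.* It suffices to find a matrix $C$ in the class and a set $S$ of $k$ cities such that, for every pair $i<j$ in $S$,

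- some optimal path uses the edge $\{i,j\}$, and
- lowering $c_{ij}=c_{ji}$ by $1/2$ keeps the matrix in the class.

After such a change every optimal path uses $\{i,j\}$. So on input $C$ the algorithm must either read this distance or include the edge in its output, which has only $n-1$ edges.

For $S=[1,s-1]$ or $S=[t+1,n]$ take $c_{uv}=|u-v|$. Conditions (2) and (3) hold, with slack at least $1$ whenever the two sides involve different entries. Every path that descends from $s$ to $1$, ascends to $n$ and descends to $t$ is optimal. Its ascending part can use $\{i,j\}$, with the cities between $i$ and $j$ left to a descending part.

For $S=[s+1,t-1]$ we may assume $t<n$, by symmetry. Put $x_v=v$ for $v\le t$ and $x_v=v+n$ for $v>t$. For $u<v$ let $c_{uv}=2n^2$ if $u\le s<v$, and $c_{uv}=x_v-x_u$ otherwise. Condition (3) holds, and it survives the lowering of an entry within $S$.

An optimal path uses only one edge of length $2n^2$. It therefore visits $[1,s]$ first and then follows a shortest path through $[s+1,n]$ that ends at $t$ and may start anywhere. This second part visits both $s+1$ and $n$. Since $x_n-t>t-s-1$, its length is at least $(x_n-x_{s+1})+(t-s-1)$. Equality holds for every path that descends from $n$ to $s+1$ and then ascends to $t$. Again the ascending part can use any given pair in $S$. ∎

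## 6 Conclusions and perspectives

On Demidenko matrices the Path-TSP reduces to $|t-s|$ matching problems, and to a single one if $s=1$ or $t=n$. Each of them can be solved in quadratic time. On Van der Veen matrices one quadratic sweep suffices. The deterministic worst-case complexity is thus $\Theta(n^2)$ for Van der Veen matrices. It is also $\Theta(n^2)$ for Demidenko matrices in Case (b) and whenever $|t-s|$ is bounded.

For Demidenko matrices with two distant inner end cities, a factor $|t-s|$ remains between Theorems 2 and 4. It comes only from trying all values of $p$. We leave open whether this enumeration can be avoided.
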